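# Almost-Linear Time Algorithms for Generalized Flow Problems at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network every edge multiplies the flow that crosses it by a gain factor. We reduce minimum cost flow in such networks to polylogarithmically many minimum cost flow problems without gains. Suppose the network has $n$ nodes and $m$ edges, its data are ratios of integers of size at most $U$, and an additive error $\varepsilon$ is allowed in the cost and in flow conservation. Then $O(\log^6(mU/\varepsilon))$ ordinary flow computations, each on $O(m\log^2(mU/\varepsilon))$ edges, suffice. The expected running time is $m^{1+o(1)}\log^{O(1)}(U/\varepsilon)$, whereas the best previous bound was $\tilde O(m+n^{3/2})$. The gains are arbitrary, and the result extends to feasible linear programs with bounded variables and at most two nonzero entries per column, or per row. For lossy networks we also solve the budgeted concurrent flow problem within the same time, for any number of commodities with a common source. There the computed total flow is exactly feasible, provided surplus may be discarded, and its value is within an additive $\varepsilon$ of the optimum.

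## 1 Introduction

A *generalized network* is a directed graph $G=(V,E)$ in which every edge $e$ has a capacity $u_e$, a cost $c_e$ and a *gain factor* $\gamma_e>0$. If $x_e$ units of flow enter $e$, then $\gamma_ex_e$ units leave it. Gains model leakage, exchange rates and the conversion of one good into another [2]. The network is *lossy* if no gain exceeds 1, and *ordinary* if all gains equal 1. The excess of a flow $x$ at a node $v$ is

$$\mathrm{ex}_x(v):=\sum_{e\text{ into }v}\gamma_ex_e-\sum_{e\text{ out of }v}x_e .$$

The *generalized minimum cost flow* problem asks for a cheapest flow $0\le x\le u$ with a prescribed excess at every node. In the *concurrent flow* problem several commodities share the capacities, and the goal is to deliver the largest possible common multiple $\lambda$ of their demands.

Karakostas [14], building on Garg and Könemann [10] and on Fleischer and Wayne [9], approximated concurrent flows in lossy networks in time $\tilde O(\varepsilon^{-2}m^2)$. His bound is independent of the number of commodities because all commodities of one source are handled together. He asked whether the logarithmic dependence on $1/\varepsilon$ of interior-point methods can be combined with a low dependence on the size of the network. Two cases are now well understood. With two sources, high accuracy is as hard as general linear programming, even without gains [8]. With one source and no gains, the minimum cost flow algorithm of Chen et al. [4] gives almost-linear time. This paper treats one source with gains.

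Flows with gains have a long history. Truemper [19] related generalized maximum flows to ordinary flows with costs $-\log\gamma_e$. Goldberg, Plotkin and Tardos [11] gave combinatorial polynomial algorithms, one of which makes polynomially many ordinary minimum cost flow computations, and Wayne [20] gave a combinatorial algorithm for the problem with costs. Strongly polynomial exact algorithms are also known [17, 6]. When a small error is allowed, the fastest algorithms are the interior-point methods of Daitch and Spielman [7], Lee and Sidford [15], and Jiang, Kapralov, Li and Sidford [13]. The last of these takes time $\tilde O(m+n^{3/2})$. A recent preprint obtains $\tilde O(m+n\sqrt m)$ for a nonlinear version [21]. On sparse networks all of these bounds are at least $n^{3/2}$.

We show that gains cost only a polylogarithmic factor over ordinary minimum cost flow. Table 1 compares the resulting bound with earlier ones.

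| Algorithm | Gains | Running time |
|---|---|---|
| Fleischer and Wayne [9], Karakostas [14] | lossy | $\tilde O(\varepsilon^{-2}m^2)$ |
| Daitch and Spielman [7] | lossy | $\tilde O(m^{3/2})$ |
| Lee and Sidford [15] | lossy | $\tilde O(m\sqrt n)$ |
| Jiang et al. [13] | arbitrary | $\tilde O(m+n^{3/2})$ |
| This work | arbitrary | $\tilde O(m^{1+o(1)})$ |

Table 1: Approximate generalized flow algorithms. The error $\varepsilon$ is relative in the first row, which also allows several sources, and additive in the others. $\tilde O$ hides factors polylogarithmic in $mU/\varepsilon$.

For arbitrary gains our flows obey the capacities exactly and the conservation constraints up to a total error $\varepsilon$ (Theorem 3). Flow-generating cycles are allowed. For lossy networks in which surplus may be discarded we remove the error in the constraints (Theorem 5). This answers the question of [14] for a single source and additive error. The reduction is deterministic and uses the ordinary flow algorithm as a black box. A faster one, such as the near-linear algorithm announced in [22], can be substituted for [4].

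Our algorithm works with the dual variables, the node potentials. An edge $(v,w)$ sees the potentials $z$ only through its tension $T=\gamma z_w-z_v$. If every $z_v$ is multiplied by $1+\zeta_v$, the tension changes by

$$\gamma z_w(\zeta_w-\zeta_v)+T\zeta_v .$$

The first term is a multiple of an ordinary potential difference. The second term is the obstacle, and we deal with it through three observations.

First, it is enough to find a constant-factor approximation of the best improvement in which all potentials move in the same direction. In this *one-sided* problem the reduced costs may be distorted by constant factors. Second, we use that freedom to smooth the objective and to multiply each reduced cost by a slowly growing concave function of $z_v$. This creates enough curvature in $\zeta_v$ to absorb the term $T\zeta_v$. Ordinary flow computations can then minimize the objective to high accuracy in any box in which each potential varies by a small factor. Third, the objective is submodular. Hence a sequence of such boxes that descends from the largest potentials never passes the optimum, and it converges geometrically.

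Several ingredients are borrowed. Rescaling a network by node labels is classical [19, 11], and the reduction of symmetric M-matrices to diagonally dominant matrices in [7] is a linear analogue of our result. The sandwich inequalities that give geometric convergence follow the iterative refinement method of Adil et al. [1]. Repeated optimization over multiplicative boxes is used for matrix scaling by Cohen et al. [5]. The lattice arguments are in the style of Topkis [18], and separating upward from downward moves is standard in discrete convex analysis [16]. The new parts are the distortion of the costs and its combination with the descending boxes.

## 2 Notation

We assume $n\ge2$, $m=\Omega(n)$, and that $1/\varepsilon$ is an integer. We write $t^+:=\max\{t,0\}$. Inequalities between vectors, the maximum $y\vee z$, the minimum $y\wedge z$ and the product $z(1+\zeta)$ are coordinatewise. A *box* is a product of closed intervals.

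A function $f$ on a box is *submodular* if $f(y\vee z)+f(y\wedge z)\le f(y)+f(z)$. A continuously differentiable function of two coordinates $z_v,z_w$ is submodular if $\partial f/\partial z_w$ is nonincreasing in $z_v$, as one sees by integrating in $z_w$. Sums of such functions and of linear functions are submodular.

An *arc* $e=(v,w)$, with $v\ne w$, has two coefficients $\alpha_e,\beta_e\ge0$. Its *tension* is $T_e(z):=\alpha_ez_w-\beta_ez_v$.

For a convex $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$, and for $\kappa>0$, let $\psi_\kappa(t):=\psi(\kappa t)/\kappa$. Convexity gives

$$\psi_\kappa\le\psi_{\kappa'}\ \text{ if }\kappa\le\kappa',\qquad \psi_\kappa(t+t')\le\psi_{2\kappa}(t)+\psi_{2\kappa}(t'). \tag{1}$$

An *ordinary flow computation* minimizes, over a box, a function

$$\sum_v r_v\zeta_v+\sum_j u_j(\zeta_{w_j}-\zeta_{v_j}-\rho_j)^+ , \tag{2}$$

where $u_j\ge0$ and an extra coordinate $\zeta_0=0$ may appear. This is the dual of an ordinary minimum cost flow problem [2]. Node $v$ has supply $r_v$, edge $(v_j,w_j)$ has capacity $u_j$ and cost $\rho_j$, and edges of large capacity to and from node 0 represent the box.

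With $m'$ edges and dyadic data of $O(L)$ bits, such a computation takes expected time $m'^{\,1+o(1)}L^{O(1)}$. After scaling to integers, the algorithm of [4] finds an exact optimal flow within this time. Optimal potentials are then shortest path distances in the residual network, which [3] computes in nearly linear time.

We will twice replace convex functions by piecewise linear ones.

**Lemma 1** *Let $N\ge2$ be a power of two. Let $\psi:\mathbb R\to\mathbb R$ be convex and differentiable, with $\psi(0)=\psi'(0)=0$ and $|\psi'|\le N$ on $[-N,N]$. From $O(\log N)$ values of $\psi'$, each known within $1/(8N^2)$, we can compute a sum $\hat\psi$ of $O(\log N)$ terms $u(\pm t-\rho)^+$ such that*

$$\psi(t)-1/N\le\hat\psi(t)\le\psi_2(t)\qquad\text{for } |t|\le N .$$

*The numbers $u\in[0,N]$ and $\rho\in[1/(2N^2),N]$ are dyadic with $O(\log N)$ bits.*

**Proof:** We treat $t\ge0$; the other side is symmetric. Let $\rho_j:=2^j/(2N^2)$ for $j\ge0$. For each $\rho_j<N$ compute a dyadic $d_j$ with $\psi'(\rho_{j+1})-1/(2N^2)\le d_j\le\psi'(\rho_{j+1})$. Replacing $d_j$ by $\max\{0,d_0,\dots,d_j\}$ preserves these bounds. With $d_{-1}:=0$, set $\hat\psi(t):=\sum_j(d_j-d_{j-1})(t-\rho_j)^+$.

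On $(\rho_j,\rho_{j+1})$ the slope of $\hat\psi$ is $d_j$, which lies between $\psi'(t)-1/(2N^2)$ and $\psi'(2t)$. On $(0,\rho_0)$ the slope is 0, and $\psi(\rho_0)\le1/(2N)$. Integration gives both inequalities. □

## 3 The one-sided problem

In this section we are given $m$ arcs, numbers $u_e\ge0$ and $\rho_e>0$, and vectors $r$ and $h\ge0$. We want to

$$\text{minimize}\quad H(y):=r\cdot y+\sum_e u_e\,(T_e(y)-\rho_e)^+\qquad\text{over }0\le y\le h .$$

Since $H(0)=0$, the minimum is nonpositive, and we will achieve a constant fraction of it. Let $W$ be an upper bound on $n$, $m$ and all of $|r_v|,h_v,u_e,\alpha_e,\beta_e,\rho_e,1/\rho_e$. The data are rationals of $O(\log W)$ bits, and $h$ is dyadic. Set

$$L:=\lceil4\log_2W\rceil+8,\qquad \ell:=2^{-L},\qquad \delta:=\frac1{16L},\qquad\kappa:=104L^2 .$$

We work in the shifted box $Z:=\{z:\ell\le z_v\le h_v+\ell\ \ \forall v\}$, on which $z_v^{1/L}\in[1/2,2]$.

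The algorithm, shown in Figure 1, minimizes a modified objective $\Phi$ over $Z$. It proceeds in $J=O(L^2)$ *iterations*. Each iteration consists of $O(L^3)$ *steps*, and each step is one ordinary flow computation. The functions $\Phi$ and $\Psi$ are defined below.

```
z^0 := h + ℓ·1
for j = 0 to J−1 do
    Q := { z in Z : (1−δ) z^j ≤ z ≤ z^j };   z := z^j
    repeat O(L^3) times
        form the model Ψ at z, and make it piecewise linear (Lemma 1)
        ζ := a minimizer of the result subject to z(1+ζ) in Q
        z := z(1+ζ), rounded up
    end repeat                         /* each pass is a step */
    z^(j+1) := z
end for                                /* each pass is an iteration */
output y := z^J − ℓ·1
```

Figure 1: The algorithm for the one-sided problem.

### 3.1 The modified objective

For each arc $e=(v,w)$ define the convex function $\varphi_e$ by

$$\varphi_e(0):=0,\qquad\varphi_e'(t):=u_e\min\{1,(2t^+/\rho_e)^{L-1}\},$$

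and let

$$g_e(z):=z_v^{1/L}\,\varphi_e\!\left(\frac{T_e(z)}{z_v^{1/L}}\right),\qquad\Phi(z):=r\cdot z+\sum_eg_e(z).$$

We drop the index $e$ when the arc is fixed. Let $\chi(t):=t\varphi'(t)-\varphi(t)$. The function $\varphi$ vanishes for $t\le0$, is a multiple of $t^L$ on $[0,\rho/2]$, and is affine afterwards. Therefore

$$\chi(t)=\chi(\rho/2)\min\{1,(2t^+/\rho)^L\}\in[0,u\rho],\qquad t^2\varphi''(t)\le L\chi(t)\quad(t\ne\rho/2). \tag{3}$$

**Lemma 2** *On $Z$ the function $\Phi$ is convex and submodular, its values and partial derivatives are at most $2^{O(L)}$ in absolute value, and*

$$H(z)\le\Phi(z)\le\tfrac18H(8z)+W^3\ell .$$

**Proof:** Fix an arc, and let $p:=z_v^{1/L}$ and $T:=T_e(z)$. Writing $\varphi$ as the maximum of its tangents gives

$$g(z)=\max_t\,[\varphi'(t)T-\chi(t)p].$$

Since $\chi\ge0$ and $p$ is concave in $z_v$, the function $g$ is convex. Its derivatives are

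$$\frac{\partial g}{\partial z_w}=\alpha\varphi'(T/p),\qquad\frac{\partial g}{\partial z_v}=-\beta\varphi'(T/p)-\frac{p\,\chi(T/p)}{Lz_v}, \tag{4}$$

and both are bounded by $2^{O(L)}$. When $z_v$ increases, $T^+/p$ does not increase, so neither does $\partial g/\partial z_w$. Hence $g$ is submodular.

Finally, $u(t-\rho/2)^+\le\varphi(t)\le u(t-\rho/4)^++\varphi(\rho/4)$, and $\varphi(\rho/4)\le u\rho\ell/2$. As $p\in[1/2,2]$, we get

$$u(T-\rho)^+\le g(z)\le u(T-\rho/8)^++u\rho\ell .$$

Summing over the arcs proves the stated inequalities, and with them the bound on $|\Phi|$. □

### 3.2 A step

Let $Q$ be the box of an iteration and let $z\in Q$. The box $Q_z:=\{\zeta:z(1+\zeta)\in Q\}$ contains 0, and its points satisfy $|\zeta_v|\le\delta/(1-\delta)\le1/(8L)$. For an arc $e=(v,w)$ put $p:=z_v^{1/L}$, $T:=T_e(z)$, $\tau:=T/p$, and

$$C_e:=p\,\chi(\tau),\qquad\psi^e(t):=p\,\big[\varphi(\tau+t/p)-\varphi(\tau)\big]-\varphi'(\tau)\,t .$$

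The function $\psi^e$ is convex, with $\psi^e(0)=(\psi^e)'(0)=0$. The *model* at $z$ is

$$\Psi(\zeta):=\sum_vz_v\frac{\partial\Phi}{\partial z_v}(z)\,\zeta_v+\sum_{e=(v,w)}\Big[\psi^e_4\big(\alpha_ez_w(\zeta_w-\zeta_v)\big)+5LC_e\zeta_v^2\Big].$$

Every term depends on one coordinate or on the difference of two coordinates, so the model has no gains. The next lemma shows that it still captures a $1/\kappa$ fraction of any possible progress.

**Lemma 3** *For every $\zeta\in Q_z$,*

$$\kappa\,\Psi(\zeta/\kappa)\ \le\ \Phi(z(1+\zeta))-\Phi(z)\ \le\ \Psi(\zeta).$$

**Proof:** The first-order terms of the three expressions agree, so it suffices to compare the remainders of a single arc. Fix $e=(v,w)$ and write $\psi,C$ for $\psi^e,C_e$. We first show that a change in tension proportional to the tension itself is cheap.

**Claim 1** *If $|\theta|\le1/(2L)$, then $\psi(\theta T)\le LC\theta^2$.*

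**Proof:** If $\tau\le0$, then $\varphi$ vanishes between $\tau$ and $(1+\theta)\tau$, and $\psi(\theta T)=0$. Otherwise let $t$ lie between these two points. By (3), $\chi(t)\le(1+\frac1{2L})^L\chi(\tau)\le1.65\,\chi(\tau)$. Also $t^2\ge0.87\,\tau^2$. Using (3) again, $\varphi''(t)\le2L\chi(\tau)/\tau^2$ for $t\neq\rho/2$. Integrating twice gives $\psi(\theta T)\le pL\chi(\tau)\theta^2$. □

Let $z':=z(1+\zeta)$, $T':=T_e(z')$ and $p':=p(1+\zeta_v)^{1/L}$. The definitions of $\chi$ and $\psi$ give

$$g(z)=\varphi'(\tau)T-\chi(\tau)p,\qquad g(z')=\varphi'(\tau)T'-\chi(\tau)p'+\psi_{p/p'}(t_1),$$

where $t_1:=T'-\tau p'$. By (4), $\nabla g(z)\cdot(z'-z)=\varphi'(\tau)(T'-T)-C\zeta_v/L$. Hence the remainder $D:=g(z')-g(z)-\nabla g(z)\cdot(z'-z)$ equals

$$D=\psi_{p/p'}(t_1)+C\Big[1+\frac{\zeta_v}L-(1+\zeta_v)^{1/L}\Big].$$

By Taylor's theorem the bracket lies between $\zeta_v^2/(8L)$ and $\zeta_v^2$. Since $p/p'\in[1/2,2]$, (1) gives

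$$\psi_{1/2}(t_1)+\frac{C\zeta_v^2}{8L}\ \le\ D\ \le\ \psi_2(t_1)+C\zeta_v^2 . \tag{5}$$

Now let $t_0:=\alpha z_w(\zeta_w-\zeta_v)$. Then $T'=t_0+(1+\zeta_v)T$ and $\tau p'=(1+\zeta_v)^{1/L}T$, so

$$t_1=t_0+\theta T,\qquad\text{where }\theta:=(1+\zeta_v)-(1+\zeta_v)^{1/L}.$$

As $(1+\zeta_v)^{1/L}$ lies between 1 and $1+\zeta_v$, we have $|\theta|\le|\zeta_v|\le1/(8L)$.

For the upper bound we use (5), (1), and Claim 1 with $4\theta$:

$$D\le\psi_4(t_0)+\psi_4(\theta T)+C\zeta_v^2\le\psi_4(t_0)+5LC\zeta_v^2 .$$

For the lower bound, the remainder of the arc in $\kappa\Psi(\zeta/\kappa)$ is

$$\begin{aligned}
\psi_{4/\kappa}(t_0)+\frac{5LC\zeta_v^2}{\kappa}
&\le\psi_{8/\kappa}(t_1)+\psi_{8/\kappa}(-\theta T)+\frac{5LC\zeta_v^2}\kappa\\
&\le\psi_{1/2}(t_1)+\frac{13LC\zeta_v^2}\kappa\ \le\ D .
\end{aligned}$$

The first inequality is (1). The second uses (1) and Claim 1 with $-8\theta/\kappa$. The third is (5), because $13L/\kappa=1/(8L)$. □

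All iterates are kept on a fixed dyadic grid of spacing $2^{-O(L)}$ that contains $z^0$. In particular, the upper corner of $Q$ is a grid point.

**Lemma 4** *Let $\xi=2^{-O(L)}$ be given. If the grid is fine enough, then $O(L^3)$ steps find a grid point $z\in Q$ with $\Phi(z)\le\min_Q\Phi+\xi$.*

**Proof:** Let $\xi':=\xi/(16\kappa)$. The nonlinear part of $\Psi$ consists of $2m$ univariate convex functions. Their derivatives are at most $2^{O(L)}$ on $[-1,1]$ and can be evaluated to $O(L)$ bits in time $L^{O(1)}$. Only this interval is used, so we extend the functions linearly beyond it.

Apply Lemma 1 to each of them with $N=2^{O(L)}$ large enough, and round the linear coefficients. This produces a function $\hat\Psi$ of the form (2) with

$$\Psi(\zeta)-\xi'\le\hat\Psi(\zeta)\le\tfrac12\Psi(2\zeta)+\xi'\qquad(\zeta\in Q_z).$$

Round the bounds of $Q_z$ towards 0 to $O(L)$ bits. Since $\hat\Psi$ is $2^{O(L)}$-Lipschitz, one ordinary flow computation finds $\hat\zeta\in Q_z$ with $\hat\Psi(\hat\zeta)\le\min_{Q_z}\hat\Psi+\xi'$. Rounding $z(1+\hat\zeta)$ up to the grid keeps it in $Q$, and by Lemma 2 changes $\Phi$ by at most $\xi'$.

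Let $z(1+\zeta^*)$ minimize $\Phi$ on $Q$, and let $\Gamma:=\Phi(z)-\min_Q\Phi$. By Lemma 3 the step changes $\Phi$ by at most

$$\Psi(\hat\zeta)+\xi'\le\hat\Psi\Big(\frac{\zeta^*}{2\kappa}\Big)+3\xi'\le\frac12\Psi\Big(\frac{\zeta^*}\kappa\Big)+4\xi'\le-\frac\Gamma{2\kappa}+4\xi' .$$

After $i$ steps, therefore, $\Gamma\le(1-\frac1{2\kappa})^i\,2^{O(L)}+\xi/2$. This is at most $\xi$ for some $i=O(\kappa L)$. □

### 3.3 The iterations

A potential lowered in one iteration can never recover in a later one. Submodularity shows that this does no harm.

**Lemma 5** *If every iteration minimizes $\Phi$ over its box within $\xi$, then*

$$\Phi(z^J)-\min_Z\Phi\le(1-\delta)^J\big(\Phi(z^0)-\min_Z\Phi\big)+J\xi+\xi/\delta .$$

**Proof:** Let $y^0$ minimize $\Phi$ on $Z$, and define $y^{j+1}:=y^j\wedge z^{j+1}$. Then $y^j\in Z$ and $y^j\le z^j$ for all $j$. The point $y^j\vee z^{j+1}$ lies between $z^{j+1}$ and $z^j$, so it belongs to the box of iteration $j$. By submodularity,

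$$\Phi(y^{j+1})\le\Phi(y^j)+\Phi(z^{j+1})-\Phi(y^j\vee z^{j+1})\le\Phi(y^j)+\xi .$$

Hence $\Phi(y^j)\le\min_Z\Phi+J\xi$ throughout. Since $0\le y^j\le z^j$, the point $(1-\delta)z^j+\delta y^j$ also belongs to the box of iteration $j$. By convexity,

$$\Phi(z^{j+1})\le(1-\delta)\Phi(z^j)+\delta\big(\min_Z\Phi+J\xi\big)+\xi .$$

Unrolling this recurrence proves the lemma. □

### 3.4 The running time

Choose $J=O(L^2)$ with $J\ge1/\delta$ so that the first term in Lemma 5 is at most $1/(4W)$, and let $\xi:=1/(8JW)$. Then $\Phi(z^J)\le\min_Z\Phi+1/(2W)$.

Let $y^*$ minimize $H$ on $[0,h]$. The function $H$ is $3W^3$-Lipschitz in the maximum norm. By Lemma 2, the output $y$ satisfies

$$\begin{aligned}
H(y)&\le\Phi(z^J)+3W^3\ell\\
&\le\Phi\big(\tfrac18y^*+\ell\mathbf 1\big)+\frac1{2W}+3W^3\ell\\
&\le\frac18H(y^*)+\frac1{2W}+7W^3\ell .
\end{aligned}$$

As $W^3\ell\le1/(256W)$, we have the following.

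**Theorem 1** *The algorithm of Figure 1 finds $y\in[0,h]$ with $H(y)\le\frac18\min_{[0,h]}H+1/W$. It makes $O(\log^5W)$ ordinary flow computations, each with $O(m\log W)$ edges and data of $O(\log W)$ bits, and takes $m\log^{O(1)}W$ additional time.*

## 4 The general potential problem

We now minimize to high accuracy a function

$$F(\pi):=r\cdot\pi+\sum_{e=1}^mf_e(a_e\cdot\pi)\qquad\text{over }\pi\in[-R,R]^n. \tag{6}$$

Each vector $a_e$ has at most two nonzero entries, each $f_e:\mathbb R\to\mathbb R$ is convex and differentiable, and $R$ is a positive integer. Let $W$ bound $n$, $m$, $R$, all $|f_e'|$, and the absolute values of the entries of $r$ and the $a_e$. These entries are rationals of $O(\log W)$ bits, and we assume that $f'_e$ can be evaluated at such rationals in time $\log^{O(1)}W$.

### 4.1 Reduction to arcs

We turn every $a_e\cdot\pi$ into a tension by the doubling construction of Hochbaum et al. [12]. Introduce two vectors $\pi^+,\pi^-\in[-R,R]^n$. Write $a_e\cdot\pi=a\pi_v+a'\pi_w$ with $v\ne w$, and let $\mu,\nu\in\{+,-\}$ be the signs of $a,a'$, where 0 counts as positive. Consider the two tensions

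$$T_1:=|a|\pi_v^{\mu}-|a'|\pi_w^{-\nu},\qquad T_2:=|a'|\pi_w^{\nu}-|a|\pi_v^{-\mu}.$$

Replace $f_e(a_e\cdot\pi)$ by $\frac12f_e(T_1)+\frac12f_e(T_2)$, and replace $r\cdot\pi$ by $\frac12r\cdot(\pi^+-\pi^-)$.

At $(\pi,-\pi)$ the new function equals $F(\pi)$. At any $(\pi^+,\pi^-)$ it is at least $F(\frac12(\pi^+-\pi^-))$, by convexity and because $\frac12(T_1+T_2)=a_e\cdot\frac12(\pi^+-\pi^-)$. So it suffices to minimize the new function. From now on we assume that $a_e\cdot\pi=T_e(\pi)$ for every $e$, which makes $F$ submodular.

### 4.2 The phases

The algorithm starts from $\pi=0$ and proceeds in *phases*. Let $\xi:=1/(400W)$. In a phase we consider both directions $\sigma\in\{1,-1\}$. For each, let $h:=R\mathbf 1-\sigma\pi$ and

$$\Delta(y):=F(\pi+\sigma y)-F(\pi)=\sigma\nabla F(\pi)\cdot y+\sum_e\psi^e(\sigma T_e(y)),$$

where now $\psi^e(t):=f_e(T_e(\pi)+t)-f_e(T_e(\pi))-f_e'(T_e(\pi))\,t$.

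Apply Lemma 1 to each $\psi^e$ with $N=W^{O(1)}$ large enough, and round the gradient. The negative of a tension is the tension of the reversed arc, with its two coefficients exchanged. So we obtain a one-sided problem $H$ with $O(m\log W)$ arcs, whose data are bounded as in Section 3 by $W^{O(1)}$, and for which

$$\Delta(y)-\xi\le H(y)\le\tfrac12\Delta(2y)+\xi\qquad(0\le y\le h). \tag{7}$$

Theorem 1 gives $y\in[0,h]$ with $H(y)\le\frac18\min H+\xi$. We evaluate $H(y)$ within $\xi$ for both directions and keep the direction with the smaller value. We then replace $\pi$ by $\pi+\sigma y$, rounded inside $[-R,R]^n$ to a fixed dyadic grid of spacing $W^{-O(1)}$. The grid is fine enough that the rounding changes $F$ by at most $\xi$.

**Lemma 6** *If $F(\pi)-\min F=\Gamma$ before a phase, then $F(\pi)-\min F\le\frac{31}{32}\Gamma+6\xi$ after it.*

**Proof:** Let $\pi^*$ be optimal. By submodularity, $F(\pi\vee\pi^*)+F(\pi\wedge\pi^*)\le2F(\pi)-\Gamma$. So for one of the two directions there is $y^*\in[0,h]$ with $\Delta(y^*)\le-\Gamma/2$. For that direction (7) gives $H(y^*/2)\le-\Gamma/4+\xi$, and the computed point has $H(y)\le-\Gamma/32+2\xi$.

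The direction we keep therefore has $H(y)\le-\Gamma/32+4\xi$. The first inequality of (7) and the rounding each add at most $\xi$. □

Initially $\Gamma\le W^{O(1)}$. After $O(\log W)$ phases $\Gamma\le1/(2W)+192\xi\le1/W$, which proves the following.

**Theorem 2** *Under the assumptions above, problem (6) can be solved within additive error $1/W$ by $O(\log^6W)$ ordinary flow computations, each with $O(m\log^2W)$ edges and data of $O(\log W)$ bits, and $m\log^{O(1)}W$ additional time.*

## 5 Generalized minimum cost flow

Let $A$ be an $n\times m$ matrix whose columns $a_e$ have at most two nonzero entries, and consider

$$\text{minimize }\ c\cdot x\quad\text{s.t.}\quad Ax=b,\quad0\le x\le u. \tag{8}$$

All data are ratios of integers of absolute value at most $U$. Generalized minimum cost flow is the case in which the column of an edge $(v,w)$ has $-1$ in row $v$ and $\gamma_e$ in row $w$.

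To read a flow off the potentials, we make the cost strictly convex. Set $R:=(2mU^2+1)/\varepsilon$ and $\eta:=\varepsilon/(mU^2)$. For $0\le x\le u$ and $\pi\in[-R,R]^n$ let

$$\Lambda(x,\pi):=c\cdot x+\frac\eta2\|x\|_2^2+\pi\cdot(b-Ax),\qquad P(x):=c\cdot x+R\|Ax-b\|_1 .$$

Then $\max_\pi\Lambda(x,\pi)=P(x)+\frac\eta2\|x\|_2^2$. Also $\min_x\Lambda(x,\pi)=-F(\pi)$, where

$$F(\pi)=-b\cdot\pi+\sum_ef_e(a_e\cdot\pi),\qquad f_e(t):=\max_{0\le x_e\le u_e}\Big[(t-c_e)x_e-\frac\eta2x_e^2\Big]. \tag{9}$$

This has the form (6), with $f_e'(t)=\min\{u_e,(t-c_e)^+/\eta\}$. The unique minimizer of $\Lambda(\cdot,\pi)$ is the flow $x(\pi)$ given by $x_e(\pi)=f_e'(a_e\cdot\pi)$.

**Theorem 3** *Suppose (8) is feasible and has optimum $\mathrm{OPT}$. Then we can compute $x$ with*

$$0\le x\le u,\qquad\|Ax-b\|_1\le\varepsilon,\qquad c\cdot x\le\mathrm{OPT}+\varepsilon$$

*by $O(\log^6(mU/\varepsilon))$ ordinary flow computations with $O(m\log^2(mU/\varepsilon))$ edges each. The expected running time is $m^{1+o(1)}\log^{O(1)}(U/\varepsilon)$, whether or not (8) is feasible.*

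**Proof:** Let $(x^*,\pi^*)$ be a saddle point of $\Lambda$, and let $\pi$ be the output of Theorem 2. By strong convexity in $x$,

$$\frac\eta2\|x^*-x(\pi)\|_2^2\le\Lambda(x^*,\pi)-\Lambda(x(\pi),\pi)\le F(\pi)-F(\pi^*)\le\frac1W .$$

The function $P$ is $(U+2RU)\sqrt m$-Lipschitz in the Euclidean norm. So for $W=(mU/\varepsilon)^{O(1)}$ large enough, $x:=x(\pi)$ satisfies $P(x)\le P(x^*)+\varepsilon/2$.

The point $x^*$ minimizes $P+\frac\eta2\|\cdot\|_2^2$. Comparing it with an optimal solution of (8) gives $P(x^*)\le\mathrm{OPT}+\varepsilon/2$. Thus $P(x)\le\mathrm{OPT}+\varepsilon$. This bounds the cost, and it also gives $R\|Ax-b\|_1\le2mU^2+1$. □

The same function solves programs with two variables per inequality.

**Theorem 4** *Let $A,b,c$ be as above, and suppose that $\max\{b\cdot\pi:A^{\top}\pi\le c,\ \|\pi\|_\infty\le U\}$ is feasible with optimum $\mathrm{OPT}$. Within the bounds of Theorem 3 we can compute $\pi$ with $\|\pi\|_\infty\le U$, $\ b\cdot\pi\ge\mathrm{OPT}-\varepsilon$ and $\sum_e(a_e\cdot\pi-c_e)^+\le\varepsilon$.*

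**Proof:** Use (9) with $R:=U$, with all $u_e$ equal to $M:=(2nU^2+1)/\varepsilon$, and with $\eta:=\varepsilon/(mM^2)$. Then

$$F(\pi)\le-b\cdot\pi+M\sum_e(a_e\cdot\pi-c_e)^+\le F(\pi)+\varepsilon/2 .$$

In particular $\min F\le-\mathrm{OPT}$. If $\pi$ minimizes $F$ within $\varepsilon/2$, the middle expression is at most $-\mathrm{OPT}+\varepsilon$. Both claims follow, since $b\cdot\pi-\mathrm{OPT}\le2nU^2$. □

## 6 Concurrent flow for lossy networks

Let $G$ be lossy, and let all commodities have the same source $s$. Write $d(v)$ for the total demand of the commodities with sink $v\ne s$, and assume $d\ne0$. The capacities and a budget $B$ are integers in $[1,U]$, the costs and the $d(v)$ are integers in $[0,U]$, and the gains are ratios of integers in $[1,U]$. The problem is

$$\text{maximize }\lambda\quad\text{s.t.}\quad\mathrm{ex}_x(v)\ge\lambda d(v)\ \ \forall v\ne s,\qquad c\cdot x\le B,\qquad0\le x\le u. \tag{10}$$

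Here $x$ is the total flow of all commodities, and a node may discard surplus. Zero costs give the problem without a budget, and a single sink gives lossy maximum flow. The optimum $\lambda^*$ is at most $mU$.

**Theorem 5** *We can compute an exactly feasible solution $(x,\lambda)$ of (10) with $\lambda\ge\lambda^*-\varepsilon$ in expected time $m^{1+o(1)}\log^{O(1)}(U/\varepsilon)$.*

**Proof:** We create a small slack in the constraints, which absorbs the error of Theorem 3.

Let $\theta$ be the largest power of two that is at most $\varepsilon/(8mU)$. Run Dijkstra's algorithm from $s$ with the lengths $-\log_2\gamma_e$, each overestimated by at most $1/n$. Delete the nodes at distance more than $\log_2(1/\theta)$. Every path from $s$ through a deleted node has gain less than $2\theta$. Every remaining node is reached, within the remaining network, by a path of gain at least $\theta$.

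A lossy network has no flow-generating cycles. By the decomposition theorem for generalized flows [11], some optimal flow is therefore a sum of flows along paths from $s$. At most $mU$ units leave $s$, so the paths through deleted nodes deliver at most $2\theta mU\le\varepsilon/4$ in total. If a sink was deleted, then $\lambda^*\le\varepsilon/4$ and we output the zero flow. Otherwise the remaining network carries a feasible flow $x^*$ of value at least $\lambda^*-\varepsilon/4$.

Let $x^\circ$ send $1/(2n^2U)$ units out of $s$ along the path to each remaining node $v\neq s$. It obeys the capacities, costs at most $1/2$, and leaves an excess of at least $\theta/(2n^2U)$ at each such node. Put

$$q:=\frac{\varepsilon}{4mU},\qquad\xi:=\frac{q\theta}{2n^2U}.$$

For every $0\le\lambda\le\lambda^*-\varepsilon/2$, the flow $(1-q)x^*+qx^\circ$ obeys the capacities, costs at most $B-\xi$, and has excess at least $\lambda d(v)+\xi$ at every remaining $v\ne s$.

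To test a value $\lambda$, apply Theorem 3 with error $\xi/2$ to the following program on the remaining network:

$$\text{minimize }c\cdot x\quad\text{s.t.}\quad\mathrm{ex}_x(v)-y_v=\lambda d(v)+\xi\ \ \forall v\ne s,\qquad0\le x\le u,\qquad0\le y_v\le mU .$$

Its data are ratios of integers of size $(mU/\varepsilon)^{O(1)}$. Evaluate the excesses and the cost of the returned flow within $\xi/8$. Accept if the excess and budget constraints of (10), on the remaining network, appear to hold with slack $\xi/4$. An accepted flow is exactly feasible, and every $\lambda\le\lambda^*-\varepsilon/2$ is accepted.

Finally, run a binary search over the multiples of $\varepsilon/2$. Start with $0$ accepted, by the zero flow, and with $mU+\varepsilon/2$ rejected. After $O(\log(mU/\varepsilon))$ tests we have an accepted $\lambda$ for which $\lambda+\varepsilon/2$ is rejected. Hence $\lambda>\lambda^*-\varepsilon$. □

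## 7 Open problems

We have not tried to minimize the number of ordinary flow computations, and the sixth power of the logarithm makes the reduction impractical as it stands. It would be interesting to know whether $O(\log(mU/\varepsilon))$ computations suffice. Our errors are additive, and an exact solution may require an exponentially small $\varepsilon$, so we do not obtain an almost-linear exact algorithm.

Theorem 5 returns only the total flow. It is natural to ask whether the explicit representation of [14], which lists the flow of each of the $k$ commodities, can be produced at high accuracy in $\tilde O(nk)$ additional time. Finally, our method needs each edge to depend on its two potentials through one linear form. We do not know whether it extends to concave gain functions.

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *Proceedings of the 30th ACM/SIAM SODA*, 2019.

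[2] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[3] A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *Proceedings of the 63rd IEEE FOCS*, 2022.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of the 63rd IEEE FOCS*, 2022.

[5] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proceedings of the 58th IEEE FOCS*, 2017.

[6] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proceedings of the 56th ACM STOC*, 2024.

[7] S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. In *Proceedings of the 40th ACM STOC*, 2008.

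[8] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proceedings of the 49th ICALP*, 2022.

[9] L. Fleischer and K. D. Wayne. Fast and simple approximation schemes for generalized flow. *Mathematical Programming*, 91:215–238, 2002.

[10] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *Proceedings of the 39th IEEE FOCS*, 1998.

[11] A. V. Goldberg, S. A. Plotkin, and É. Tardos. Combinatorial algorithms for the generalized circulation problem. *Mathematics of Operations Research*, 16:351–381, 1991.

[12] D. S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 62:69–83, 1993.

[13] S. Jiang, M. Kapralov, L. Li, and A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. In *Proceedings of the 66th IEEE FOCS*, 2025.

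[14] G. Karakostas. Faster approximation schemes for fractional multicommodity flow problems. *ACM Transactions on Algorithms*, 4(1), 2008.

[15] Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *Proceedings of the 55th IEEE FOCS*, 2014.

[16] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[17] N. Olver and L. A. Végh. A simpler and faster strongly polynomial algorithm for generalized flow maximization. *JACM*, 67(2), 2020.

[18] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26:305–321, 1978.

[19] K. Truemper. On max flows with gains and pure min-cost flows. *SIAM Journal on Applied Mathematics*, 32:450–456, 1977.

[20] K. D. Wayne. A polynomial combinatorial algorithm for generalized minimum cost flow. *Mathematics of Operations Research*, 27:445–459, 2002.

[21] Two-sparse finite-sum optimization. Preprint, arXiv:2612.06765, 2026.

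[22] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.
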